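\documentclass{llncs}

\usepackage{amsmath,amssymb}

\begin{document}

\title{Undecidability of Smooth Local Conservation Laws
for Polynomial Herglotz Variational Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
The Noether theorem of Santos, Martins and Torres for Herglotz problems allows
transformations that depend on the velocities. We show that it cannot be turned
into a decision procedure. No algorithm decides whether an autonomous polynomial
Lagrangian with rational coefficients has, near a rest point, a time-independent
$C^\infty$ conservation law whose differential at that point is independent of
that of the energy. This holds in a fixed dimension and degree, for Lagrangians
with constant friction that are quadratic and strictly convex in the velocities.
For regular indefinite Lagrangians it also holds when the law must come from an
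exact local invariance. The proof uses Jacobi's theta function to show that formal
solvability of a single first-order linear partial differential equation with
polynomial coefficients is undecidable.
\end{abstract}


\section{Introduction}

Consider the autonomous variational problem of Herglotz,
\begin{equation}
\label{PH}
\tag{$P_H$}
\begin{gathered}
z(b)\longrightarrow \text{extr},\\
\dot z(t)=L(x(t),\dot x(t),z(t)),\quad t\in[a,b],
\end{gathered}
\end{equation}
where $x(t)\in\mathbb{R}^n$ and the values $x(a)$, $z(a)$ are prescribed.
With subscripts on $L$ denoting partial derivatives, its Euler--Lagrange equation is
\begin{equation}
\label{EL}
\frac{d}{dt}L_{\dot x}=L_x+L_zL_{\dot x}.
\end{equation}
Georgieva and Guenther \cite{GG} proved a Noether theorem for this problem.
Santos, Martins and Torres \cite{SMT} extended it to transformations that act on
$z$ and depend on $\dot x$. Their theorem yields quantities $\psi_zQ$ that are
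constant along extremals, where $\psi_z(t)=\exp\int_t^bL_z$. Translation in time
always gives one of them, in which $Q$ is the energy
\[
E=L_{\dot x}\cdot\dot x-L .
\]

To obtain a second law from the theorem, one must first find a symmetry. Gouveia
and Torres \cite{GT} automated this step for problems of optimal control, but their
procedure may fail to find a symmetry that exists. It is natural to ask whether the
theorem of \cite{SMT} can be completed by a test which decides, from $L$, whether
there is a second law to be found.

We prove that it cannot, for time-independent $C^\infty$ laws near a rest point
that are independent of $E$ at that point. The Lagrangians have the form
\begin{equation}
\label{Lconvex}
L=\tfrac12\dot\zeta^2+\tfrac12\,|\dot y-F(y)|^2
+\tfrac12\bigl(\dot\omega+2\omega-(5\zeta+\dot\zeta)\,g(y)\bigr)^2-5z ,
\end{equation}
where $x=(\zeta,y,\omega)\in\mathbb{R}\times\mathbb{R}^d\times\mathbb{R}$,
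$F$ is a polynomial vector field and $g$ is a linear form, both with rational
coefficients. Independence at a rest point is a notion proper to Herglotz problems:
in a classical problem $dE$ vanishes there, while for \eqref{Lconvex} it equals $5\,dz$.

The idea is the following. The obstructions to a conservation law at a rest point
are resonances, that is, linear equations in the exponents of a monomial. Linear
equations are decidable. However, a resonance matters only if its monomial actually
occurs, and the exponents that occur in a theta series lie on a parabola. Since the
theta series solves a polynomial differential system, the relevant resonances can
be made to express any Diophantine equation.

Section~\ref{sec:prelim} collects the known results that we use.
Section~\ref{sec:main} contains the new ones: undecidability for one first-order
linear equation (Theorem~\ref{thm:pde}), for exact local invariance of regular
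indefinite problems (Theorem~\ref{thm:exact}), and for the strictly convex problems
\eqref{Lconvex} (Theorem~\ref{thm:main}). Section~\ref{sec:conc} compares them with
earlier work and lists what remains open.


\section{Preliminaries}
\label{sec:prelim}

Smooth means $C^\infty$. Vector fields act on functions as derivations. The
eigenvalues of a field that vanishes at the origin are those of its linear part.
All Lagrangians are smooth, autonomous and regular, that is,
$\det L_{\dot x\dot x}\neq0$. Equation \eqref{EL} and $\dot z=L$ then define a
vector field $\Gamma$ on the space of $(x,\dot x,z)$. We work near the origin of
this space. The symbol $d/dt$ denotes differentiation along pairs $(x,z)$ with
$x\in C^2$ and $\dot z=L$, which need not satisfy \eqref{EL}.

We use the local, time-independent form of the invariance introduced in \cite{SMT}.

\begin{definition}[Invariance and infinitesimal symmetry]
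\label{def:inv}
Let $(\mathcal{T}^s,\mathcal{X}^s,\mathcal{Z}^s)$ equal $(t,x,z)$ at $s=0$, with
$\mathcal{T}^s-t$, $\mathcal{X}^s$ and $\mathcal{Z}^s$ smooth functions of
$(s,x,\dot x,z)$. Problem \eqref{PH} is locally invariant under this family if,
near the origin,
\begin{equation}
\label{inv}
\frac{d\mathcal{Z}^s}{dt}
=L\Bigl(\mathcal{X}^s,\frac{d\mathcal{X}^s}{d\mathcal{T}^s},\mathcal{Z}^s\Bigr)
\frac{d\mathcal{T}^s}{dt}.
\end{equation}
An infinitesimal symmetry is a triple $(T,X,Z)$ of smooth functions of
$(x,\dot x,z)$ that satisfies the derivative of \eqref{inv} at $s=0$:
\begin{equation}
\label{infinv}
\frac{dZ}{dt}=L_x\cdot X+L_{\dot x}\cdot\Bigl(\frac{dX}{dt}-\dot x\frac{dT}{dt}\Bigr)
+L_zZ+L\frac{dT}{dt}.
\end{equation}
\end{definition}

The definition in \cite{SMT} has one more condition, which concerns only
$\mathcal{T}^s$ and holds when $\mathcal{T}^s=t$. The families that we construct
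have $\mathcal{T}^s=t$, and our nonexistence proofs do not need that condition.

\begin{definition}[Conservation law]
A conservation law is a smooth function $Q(x,\dot x,z)$, defined near the origin,
such that $\Gamma Q=L_zQ$. Equivalently, $\psi_zQ$ is constant along all integral
curves of $\Gamma$ in the domain of $Q$.
\end{definition}

In contact mechanics such functions are called dissipated quantities, and their
correspondence with symmetries is well known (see, e.g., \cite{dLL}). We include
the short proof.

\begin{theorem}[Noether's theorem \cite{SMT} and its infinitesimal converse]
\label{thm:noether}
If $(T,X,Z)$ is an infinitesimal symmetry, then
\begin{equation}
\label{charge}
Q=L_{\dot x}\cdot X-Z-E\,T
\end{equation}
is a conservation law. Every conservation law $Q$ arises in this way, with
\begin{equation}
\label{generator}
T=0,\qquad X=L_{\dot x\dot x}^{-1}\,\frac{\partial Q}{\partial\dot x},\qquad
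Z=L_{\dot x}\cdot X-Q .
\end{equation}
\end{theorem}

\begin{proof}
Replacing $(T,X,Z)$ by $(0,X-\dot xT,Z-LT)$ changes neither \eqref{infinv} nor
\eqref{charge}, so let $T=0$. With $Z=L_{\dot x}\cdot X-Q$, equation
\eqref{infinv} becomes
\[
\frac{dQ}{dt}-L_zQ=\Bigl(\frac{d}{dt}L_{\dot x}-L_x-L_zL_{\dot x}\Bigr)\cdot X .
\]
This gives the first assertion. Both sides are affine in $\ddot x$. If $Q$ is a
conservation law, both vanish at the value of $\ddot x$ given by \eqref{EL}, and
\eqref{generator} makes their slopes equal. \qed
\end{proof}

\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich \cite{Mat}]
\label{thm:dprm}
For every recursively enumerable set $S$ of positive integers there is a polynomial
$D$ with integer coefficients such that a positive integer $\nu$ belongs to $S$ if
and only if $D(\nu,k)=0$ for some vector $k$ of integers.
\end{theorem}

A smooth function is flat on a set if it vanishes there with all its derivatives.
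The next lemma goes back to Sternberg and Chen \cite{Chen,Sternberg}. We recall
the usual argument because we need a parameter.

\begin{lemma}[Flat right-hand sides]
\label{lem:flat}
Let $V$ be a smooth vector field in the variable $y$, depending smoothly on a
parameter $\varepsilon$ and vanishing on $\{y=0\}$. Suppose that for
$\varepsilon=0$ its eigenvalues have nonzero real parts. If $\mu\in\mathbb{R}$ and
$G(\varepsilon,y)$ is flat on $\{y=0\}$, then $Vh+\mu h=G$ has a smooth solution
$h(\varepsilon,y)$ near the origin.
\end{lemma}

\begin{proof}
By the stable manifold theorem with parameters, there are smooth
$\varepsilon$-dependent coordinates $y=(y_-,y_+)$ in which $V$ reads
$\dot y_\pm=M_\pm(\varepsilon,y)y_\pm$. For suitable scalar products and some $c>0$
we have $\pm\langle M_\pm y_\pm,y_\pm\rangle\geq c|y_\pm|^2$ near the origin. Using
a cutoff, we may assume that these inequalities hold everywhere, that $M_\pm$ are
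constant outside a compact set, and that $G$ has compact support. The flow $\Phi_t$
is then complete. Each of its derivatives in $(\varepsilon,y)$ grows at most
exponentially in $|t|$. It contracts $y_-$ by $e^{-c|t|}$ for $t>0$, and $y_+$ by
$e^{-c|t|}$ for $t<0$.

Take a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $1$. Put
$G_-=\chi(|y_-|^2/|y|^2)\,G$ and $G_+=G-G_-$. Since $G$ is flat on $\{y=0\}$, the
function $G_\pm$ is smooth and flat on $\{y_\pm=0\}$. Hence the integrands in
\[
h=\int_{-\infty}^0e^{\mu t}\,G_+\circ\Phi_t\,dt-\int_0^\infty e^{\mu t}\,G_-\circ\Phi_t\,dt
\]
decay faster than any exponential, locally uniformly and with all derivatives. So
$h$ is smooth. Applying $V+\mu$ to an integrand differentiates it in $t$, which
gives $Vh+\mu h=G_++G_-$. \qed
\end{proof}


\section{Main Results}
\label{sec:main}

We first state the property that will be shown undecidable.

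\begin{definition}[Second conservation law]
\label{def:second}
Suppose that the origin is a rest point, $\Gamma(0)=0$. A second conservation law
is a conservation law $Q$ such that $dQ(0)$ and $dE(0)$ are linearly independent.
\end{definition}

Rest points are where the local question has content. Near any other point, $Q$ can
be prescribed freely on a hypersurface transverse to $\Gamma$. Likewise, if $Q$
could depend on $t$, it could be prescribed freely at one instant.

Our building block is Jacobi's theta series in the form
\[
\theta=\sum_{k\in\mathbb{Z}}\mathbf{m}_k\in\mathbb{Q}[[q_1,q_2]],\qquad
\mathbf{m}_k=q_1^{k(k+1)/2}q_2^{k(k-1)/2}.
\]
The linear fields $\delta_0=q_1\partial_{q_1}-q_2\partial_{q_2}$ and
$\Delta_0=q_1\partial_{q_1}+q_2\partial_{q_2}$ satisfy
\begin{equation}
\label{monomials}
\delta_0\mathbf{m}_k=k\,\mathbf{m}_k,\qquad \Delta_0\mathbf{m}_k=k^2\mathbf{m}_k ,
\end{equation}
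so $\theta$ solves the heat equation $\Delta_0\theta=\delta_0^2\theta$. We say that
a formal map $\varphi$ \emph{carries} a field $V_0$ to a field $V$ if
$V_0(h\circ\varphi)=(Vh)\circ\varphi$ for all polynomials $h$. When $\varphi(0)=0$,
this identity extends to power series $h$.

It is classical that theta functions satisfy polynomial differential systems (see
\cite{Brezhnev}). We derive the system that we need. On $\mathbb{R}^5$, with
coordinates $U=(u,v,w,A,B)$, put
\begin{gather*}
P=Av-6v^2+B,\qquad J=w^2-Av^2+4v^3-2Bv,\\
\delta=v\,\partial_u+w\,\partial_v+P\,\partial_w,\\
\Delta=2u\,\delta+w\,\partial_u+(P+2v^2)\,\partial_v+(A-6v)w\,\partial_w
-4B\,\partial_A-6J\,\partial_B .
\end{gather*}

\begin{lemma}[Differential system for $\theta$]
\label{lem:theta}
The fields $\delta$ and $\Delta$ commute, and $\delta(v+u^2)=\Delta u$. There is a
formal map $U(q_1,q_2)$ with rational coefficients that carries $\delta_0$ to
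$\delta$ and $\Delta_0$ to $\Delta$, and whose components satisfy
\[
u=\frac{\delta_0\theta}{\theta},\qquad v+u^2=\frac{\Delta_0\theta}{\theta},\qquad
A\equiv1,\quad B\equiv0\pmod{q_1q_2}.
\]
\end{lemma}

\begin{proof}
Direct computation gives $\delta J=0$ and
\begin{equation}
\label{comm}
\begin{gathered}
\delta(v+u^2)=\Delta u,\qquad \delta\Delta u=\Delta v,\qquad \delta\Delta v=\Delta w,\\
\delta\Delta w=-6w^2+(A-4v)P+2u(A-12v)w=\Delta P .
\end{gathered}
\end{equation}
Hence $[\delta,\Delta]$ annihilates all five coordinates.

Now define the series $u=\delta_0\log\theta$, $v=\delta_0u$ and $w=\delta_0v$.
Write $\Sigma_l=\sum_{j,k}(j-k)^l\mathbf{m}_j\mathbf{m}_k$. Expanding the
derivatives of $\log\theta$ gives
\[
\Sigma_0=\theta^2,\qquad \Sigma_2=2\theta^2v,\qquad \Sigma_4=2\theta^2(\delta_0w+6v^2).
\]
The integers $r=j-k$ and $s=j+k$ have the same parity $e\in\{0,1\}$. With $q=q_1q_2$,
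\[
\mathbf{m}_j\mathbf{m}_k=q^{(r^2-e)/4}\,q_1^{(s^2+2s+e)/4}\,q_2^{(s^2-2s+e)/4}.
\]
Therefore $\Sigma_l=C_{l,0}\Theta_0+C_{l,1}\Theta_1$, where the series $\Theta_0$,
$\Theta_1$ do not depend on $l$ and
$C_{l,e}=\sum_{r\equiv e\,(2)}r^lq^{(r^2-e)/4}$. At $q=0$ the triple
$(C_{0,e},C_{2,e},C_{4,e})$ equals $(1,0,0)$ for $e=0$ and $(2,2,2)$ for $e=1$.
So the linear system
\[
C_{4,e}=A\,C_{2,e}+2B\,C_{0,e},\qquad e=0,1,
\]
has a solution $A,B\in\mathbb{Q}[[q]]$ with $A(0)=1$ and $B(0)=0$. It gives
$\delta_0w=Av-6v^2+B$. As $\delta_0q=0$, the map $U=(u,v,w,A,B)$ carries $\delta_0$
to $\delta$.

The heat equation gives $\Delta_0\log\theta=v+u^2$. Apply $\delta_0$ repeatedly and
use \eqref{comm}. This shows that $\Delta_0$ acts as $\Delta$ on $u$, $v$, $w$ and
$P$. The identities for $v$ and $P$ together give
\[
(\Delta_0A+4B)\,v+(\Delta_0B+6J)=0 .
\]
Both brackets are annihilated by $\delta_0$, while $\delta_0v=q_1-q_2+\cdots\neq0$.
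Hence both brackets vanish, and $U$ carries $\Delta_0$ to $\Delta$. \qed
\end{proof}

These fields have zero eigenvalues at the point $U(0)=(0,0,0,1,0)$. A blow-up
removes them, so that Lemma~\ref{lem:flat} can be used later.

\begin{lemma}[Hyperbolic form of the system]
\label{lem:block}
On $\mathbb{R}^7$ there are commuting polynomial fields $\delta,\Delta$ and
polynomials $u,v$, all with rational coefficients and vanishing at the origin,
such that:
\begin{enumerate}
\item[(i)] $\delta u=v$ and $\delta(v+u^2)=\Delta u$;
\item[(ii)] a formal map $\varphi(q_1,q_2)$ with $\varphi(0)=0$ carries
$\delta_0,\Delta_0$ to $\delta,\Delta$, and satisfies
$u\circ\varphi=\delta_0\theta/\theta$ and $(v+u^2)\circ\varphi=\Delta_0\theta/\theta$;
\item[(iii)] for real $\alpha,\beta$, the eigenvalues of $\alpha\delta+\beta\Delta$
are $\pm(\beta+\alpha)$, $\pm(\beta-\alpha)$ and $-2\beta$.
\end{enumerate}
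\end{lemma}

\begin{proof}
Add two variables $\sigma_1,\sigma_2$ to the system of Lemma~\ref{lem:theta}, with
\[
\delta\sigma_1=\Delta\sigma_1=\sigma_1(1-\sigma_1),\qquad
-\delta\sigma_2=\Delta\sigma_2=\sigma_2(1-\sigma_2).
\]
The fields still commute, and the formal map extends by $\sigma_i=q_i/(1+q_i)$.
We may regard $U(q_1,q_2)$ as a series in $\sigma=(\sigma_1,\sigma_2)$. Put
$\pi=\sigma_1\sigma_2$. It generates the same ideal as $q_1q_2$, and this ideal is
stable under $\delta_0$ and $\Delta_0$. Modulo $\pi$ we have
$\theta\equiv(1+q_1)(1+q_2)$, and so $u\equiv\sigma_1-\sigma_2$. Thus all components
of $U$ are congruent to polynomials in $\sigma$, and we can write
\[
U=U^0(\sigma)+\pi\,Y(\sigma),\qquad U^0\in\mathbb{Q}[\sigma]^5,\quad Y(0)=0 .
\]

Introduce new coordinates $(\sigma,\eta)\in\mathbb{R}^7$ by $U=U^0(\sigma)+\pi\eta$.
Let $V=\alpha\delta+\beta\Delta$ and write $VU=\Psi(U)$. Then
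\begin{equation}
\label{blowup}
\pi\,V\eta=\Psi(U^0+\pi\eta)-VU^0-\eta\,V\pi .
\end{equation}
The polynomial $V\pi$ is divisible by $\pi$. So is $\Psi(U^0)-VU^0$, because the
series $\eta=Y(\sigma)$ satisfies \eqref{blowup}. Hence $\delta$ and $\Delta$ are
polynomial in $(\sigma,\eta)$. Statements (i) and (ii) follow from
Lemma~\ref{lem:theta}, with $\varphi=(\sigma,Y)$. By (ii), the fields and the
polynomials $u,v$ vanish at the origin.

The linear part of $V$ is block triangular. Its $\sigma$-block has eigenvalues
$\beta\pm\alpha$. By \eqref{blowup}, its $\eta$-block is
$\Psi'(0,0,0,1,0)-2\beta I$. The matrix $\Psi'(0,0,0,1,0)$ is that of the system
\begin{gather*}
\dot u=\alpha v+\beta w,\qquad \dot v=\alpha w+\beta(v+B),\qquad
\dot w=\alpha(v+B)+\beta w,\\
\dot A=-4\beta B,\qquad \dot B=0 ,
\end{gather*}
whose eigenvalues are $\beta\pm\alpha,0,0,0$. This proves (iii). \qed
\end{proof}

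Let $\Lambda$ be the $\mathbb{Q}$-linear span of the square roots of the primes.
These roots and $1$ are linearly independent over $\mathbb{Q}$, so each element of
$\mathbb{Q}+\Lambda$ has a well defined \emph{rational part}.

\begin{definition}[Field of type $\mu$]
Let $\mu\in\mathbb{Q}$. A polynomial vector field is of type $\mu$ if it vanishes
at the origin and each of its eigenvalues is an irrational element of
$\mathbb{Q}+\Lambda$ with rational part $0$ or $-\mu$.
\end{definition}

From now on $S$ is a recursively enumerable set of positive integers, and $\nu$
ranges over the positive integers.

\begin{theorem}[One first-order linear equation]
\label{thm:pde}
Let $\mu\in\mathbb{Q}$. There are an integer $d$, a rational linear form $g$ on
$\mathbb{R}^d$, and fields $F_\nu$ of type $\mu$ on $\mathbb{R}^d$, with rational
coefficients and depending affinely on $\nu$, such that
\begin{equation}
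\label{homological}
F_\nu f+\mu f=g
\end{equation}
has a formal power series solution $f$ at the origin if and only if $\nu\notin S$.
\end{theorem}

\begin{proof}
\emph{Step 1: the Diophantine system.}
In Theorem~\ref{thm:dprm}, introduce an unknown for $\nu$ and for each intermediate
result in the evaluation of $D$. Express products by $2kk'=(k+k')^2-k^2-k'^2$, with
a new unknown for $k+k'$. We obtain a system with integer coefficients,
\begin{equation}
\label{dioph}
\sum_{i=1}^m\bigl(a_{ji}k_i+b_{ji}k_i^2\bigr)=c_j,\qquad j=1,\dots,r,
\end{equation}
which has a solution $k\in\mathbb{Z}^m$ exactly when $\nu\in S$. Its first equation
is $k_1=\nu$, and the others do not contain $\nu$. We may also give every unknown
$k_i$ a twin $k_i'$ and add the equation $k_i^2-k_i'^2=0$. So we may assume that for
each $i$ there is a $j$ with $a_{ji}=0\neq b_{ji}$. Choose distinct primes
$\ell_1,\dots,\ell_r$ and put
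\[
\alpha_i=\sum_ja_{ji}\sqrt{\ell_j},\qquad \beta_i=\sum_jb_{ji}\sqrt{\ell_j},\qquad
\kappa=\sum_jc_j\sqrt{\ell_j}.
\]
Then $\beta_i$, $\beta_i\pm\alpha_i$ and $\kappa$ are nonzero elements of $\Lambda$.
For $k\in\mathbb{Z}^m$, system \eqref{dioph} is equivalent to the single equation
\begin{equation}
\label{resonance}
\sum_i\bigl(\alpha_ik_i+\beta_ik_i^2\bigr)-\kappa=0 .
\end{equation}

\emph{Step 2: the field.}
Take $m$ copies $(\delta_i,\Delta_i,u_i,v_i)$ of the system of
Lemma~\ref{lem:block}, in disjoint sets of variables. Add one variable $\rho$, with
\[
\delta_i\rho=u_i\rho,\qquad \Delta_i\rho=(v_i+u_i^2)\rho .
\]
By Lemma~\ref{lem:block}(i), these $2m$ fields on $\mathbb{R}^{7m+1}$ commute, and
\begin{equation}
\label{heat}
(\Delta_i-\delta_i^2)\rho=0,\qquad i=1,\dots,m .
\end{equation}
By Lemma~\ref{lem:block}(iii), the field
\[
W=\sum_i(\alpha_i\delta_i+\beta_i\Delta_i)-(\kappa+\mu)\,\rho\,\partial_\rho
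\]
is of type $\mu$. We show that $Wf+\mu f=\rho$ has a formal solution if and only if
$\nu\notin S$.

\emph{Step 3: no solution when $\nu\in S$.}
Let $k$ satisfy \eqref{resonance}. Take $m$ pairs of variables $q^{(i)}$ and one
more variable $q_0$. Consider the formal map that is $\varphi(q^{(i)})$ in the
$i$th block and has last component
\[
\rho=q_0\prod_i\theta(q^{(i)}).
\]
By Lemma~\ref{lem:block}(ii), it carries the diagonal linear field
\[
W_0=\sum_i\bigl(\alpha_i\delta_0^{(i)}+\beta_i\Delta_0^{(i)}\bigr)
-(\kappa+\mu)\,q_0\partial_{q_0}
\]
to $W$. A solution $f$ would pull back to a series $f_0$ with
$(W_0+\mu)f_0=q_0\prod_i\theta(q^{(i)})$. The monomial
$q_0\prod_i\mathbf{m}_{k_i}(q^{(i)})$ has coefficient $1$ on the right. By
\eqref{monomials} and \eqref{resonance}, it has coefficient $0$ on the left. This
is a contradiction.

\emph{Step 4: a solution when $\nu\notin S$.}
Let $R$ be the ring of real power series in the first $7m$ variables, with maximal
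ideal $\mathfrak{n}$. The commuting operators $\delta_i,\Delta_i$ act on the
finite-dimensional space $M_N=\rho R/\rho\,\mathfrak{n}^N$. Since $u_i$ and $v_i$
vanish at the origin, they act on each quotient
$\rho\,\mathfrak{n}^j/\rho\,\mathfrak{n}^{j+1}$ through their linear parts. By
Lemma~\ref{lem:block}(iii), their eigenvalues on $M_N$ are therefore integers.
Decompose $M_N$ into joint generalized eigenspaces $M_N(k,l)$, with
$k,l\in\mathbb{Z}^m$, where $\delta_i$ has eigenvalue $k_i$ and $\Delta_i$ has
eigenvalue $l_i$.

If $l_i\neq k_i^2$, then $\Delta_i-\delta_i^2$ is invertible on $M_N(k,l)$. So
\eqref{heat} shows that $\rho$ lies in the sum $M_N'$ of those spaces for which
$l_i=k_i^2$ for all $i$. On such a space, the only eigenvalue of $W+\mu$ is the
left-hand side of \eqref{resonance}, which is nonzero because $\nu\notin S$. Hence
there is a unique $f_N\in M_N'$ with $(W+\mu)f_N=\rho$. The projection
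$M_{N+1}\to M_N$ maps $M_{N+1}'$ into $M_N'$, so it maps $f_{N+1}$ to $f_N$. The
$f_N$ thus define a formal solution.

\emph{Step 5: rational coefficients.}
The coefficients of $W$ lie in the real Galois field
$K=\mathbb{Q}(\sqrt{\ell_1},\dots,\sqrt{\ell_r})$. For $\tau$ in its Galois group,
let $W^\tau$ be the conjugate field, in its own variables
$y^\tau\in\mathbb{R}^{7m+1}$ with last coordinate $\rho^\tau$. Since $\tau$ only
changes signs of the $\sqrt{\ell_j}$, Steps 2--4 apply to $W^\tau$. Put
\[
F_\nu=\sum_\tau W^\tau,\qquad g=\sum_\tau\rho^\tau,\qquad d=2^r(7m+1).
\]
If $\nu\notin S$, the sum of the solutions for the $W^\tau$ solves
\eqref{homological}. Conversely, a solution of \eqref{homological} restricts to a
solution for $W$ when the other variables are set to zero.

Finally, take a basis $(\gamma_e)$ of $K$ over $\mathbb{Q}$ and make the invertible
real linear substitution $y^\tau=\sum_e\tau(\gamma_e)\,y_e$. Expand the vector of
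components of $W$ as $W(\sum_e\gamma_ey_e)=\sum_e\gamma_eW_e(y)$, where the $W_e$
have rational coefficients. Applying each $\tau$ to this identity shows that $F_\nu$
is the field $\dot y_e=W_e(y)$. The coefficients of $g$ become the traces of the
$\gamma_e$, which are rational. The parameter $\nu$ enters only through $\kappa$,
hence affinely. \qed
\end{proof}

For the rest of the section we take $\mu=2$ and write $F=F_\nu$. We denote by
$\lambda_j$ the eigenvalues of $F$. They are real and irrational, with rational
part $0$ or $-2$. The next lemma passes from formal solutions to smooth solutions
on a larger space.

\begin{lemma}[Smooth extension]
\label{lem:ext}
Let $V$ be the field
\[
\dot y=F(y)+C_1(\varepsilon,y,p)\,p,\qquad \dot p=C_2(\varepsilon,y,p)\,p,
\]
where $\varepsilon$ is a parameter and $C_1,C_2$ are polynomial matrices. Suppose
that, for every $\varepsilon$, the eigenvalues of $C_2(\varepsilon,0,0)$ lie in
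$\mathbb{Q}+\Lambda$ and have rational part at most $-3$. If $\nu\notin S$, then
$V\tilde f+2\tilde f=g(y)$ has a smooth solution $\tilde f(\varepsilon,y,p)$ near
the origin.
\end{lemma}

\begin{proof}
Let $f(y)$ be a formal solution of \eqref{homological}. Consider power series in
$(y,p)$ with coefficients smooth in $\varepsilon$, and the ideal $\mathfrak{p}$
generated by the components of $p$. Then $g-(V+2)f\in\mathfrak{p}$. The field $V$
preserves $\mathfrak{p}$ and does not lower degrees. On the homogeneous polynomials
of degree $N$ in $\mathfrak{p}$, each eigenvalue of its linear part is a sum of $N$
eigenvalues of $V$, at least one of which belongs to $C_2(\varepsilon,0,0)$. Such a
sum has rational part at most $-3$, so it is not $-2$. We can therefore solve
$(V+2)h=g-(V+2)f$ in $\mathfrak{p}$, degree by degree.

By Borel's theorem, $f+h$ is the Taylor series along $\{y=0,\ p=0\}$ of a smooth
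function. That function solves the equation up to a flat error. The eigenvalues of
$V$ are real and nonzero, so Lemma~\ref{lem:flat} removes the error. \qed
\end{proof}

We first treat exact invariance. If $L$ is strictly convex in $\dot x$ and
$\mathcal{T}^s=t$, then \eqref{inv} forces $\mathcal{X}^s$ to be independent of
$\dot x$, because its left-hand side is affine in $\ddot x$. To make use of
velocity-dependent transformations we therefore take an indefinite Lagrangian,
obtained by doubling the variables as in Bateman \cite{Bateman}. Put
\[
\hat y=(y,\omega)\in\mathbb{R}^{d+1},\qquad
\hat F(\hat y)=\bigl(F(y),\,g(y)-2\omega\bigr),
\]
and, for $x=(\hat y,\chi)\in\mathbb{R}^{d+1}\times\mathbb{R}^{d+1}$, let
\begin{equation}
\label{Lsplit}
L=(\dot\chi-\chi)\cdot\bigl(\dot{\hat y}-\hat F(\hat y)\bigr)-2z .
\end{equation}
Its Hessian in the velocities is constant and invertible.

\begin{theorem}[Exact local invariance of regular problems]
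\label{thm:exact}
For the Lagrangian \eqref{Lsplit} the origin is a rest point, and:
\begin{enumerate}
\item[(i)] if $\nu\notin S$, then problem \eqref{PH} is locally invariant under a
one-parameter group with $\mathcal{T}^s=t$ whose quantity \eqref{charge} is a second
conservation law;
\item[(ii)] if $\nu\in S$, then there is no second conservation law.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace the velocities by the momenta
$\hat p=(p,p_\omega)=\dot{\hat y}-\hat F(\hat y)$ and $h=\dot\chi-\chi$.
The field $\Gamma$ becomes
\begin{gather*}
\dot{\hat y}=\hat F(\hat y)+\hat p,\qquad \dot{\hat p}=-3\hat p,\qquad
\dot z=h\cdot\hat p-2z,\\
\dot\chi=\chi+h,\qquad \dot h=-\hat F'(\hat y)^{\top}h-2h .
\end{gather*}
It vanishes at the origin, and $dE(0)=2\,dz$.

(i) Apply Lemma~\ref{lem:ext} to the subsystem $\dot y=F(y)+p$, $\dot p=-3p$, and put
\[
Q=\omega+p_\omega-\tilde f(y,p).
\]
Then $\Gamma Q=(g-2\omega+p_\omega)-3p_\omega-(g-2\tilde f)=-2Q$ and
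$\partial_\omega Q=1$. So $Q$ is a second conservation law. Let $(0,X,Z)$ be its
generator \eqref{generator}:
\[
X=\Bigl(0,\frac{\partial Q}{\partial\hat p}\Bigr),\qquad
Z=\hat p\cdot\frac{\partial Q}{\partial\hat p}-Q .
\]
Define $(\mathcal{T}^s,\mathcal{X}^s,\mathcal{Z}^s)=(t,x+sX,z+sZ)$. These
transformations do not move $\hat y$, and $X,Z$ depend only on
$(\hat y,\dot{\hat y})$, so they form a group. Since $L$ is linear in
$(\chi,\dot\chi,z)$, both sides of \eqref{inv} are affine in $s$. They agree at
$s=0$, and by Theorem~\ref{thm:noether} so do their derivatives in $s$. Hence
\eqref{inv} holds for all $s$.

(ii) Let $Q$ be a second conservation law. From $\Gamma Q=-2Q$ we get $Q(0)=0$, and
$dQ(0)$ vanishes on every generalized eigenspace of $\Gamma$ for an eigenvalue other
than $-2$. The same is true of $dz$. The eigenvalues of $\Gamma$ are $\lambda_j$,
$-2-\lambda_j$, $-3$, $0$, $1$ and $-2$. The last has multiplicity two, with
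eigenvectors $\partial_\omega$ and $\partial_z$. Since $dQ(0)$ is not a multiple of
$dz$, it follows that $\partial_\omega Q(0)\neq0$.

Restrict $Q$ to the invariant subspace where $\hat p$, $h$, $\chi$ and $z$ vanish.
There $\hat FQ=-2Q$. The zero set of $Q$ is thus a smooth graph $\omega=f(y)$ to
which $\hat F$ is tangent. Tangency means $Ff=g-2f$. So the Taylor series of $f$
solves \eqref{homological}, and $\nu\notin S$. \qed
\end{proof}

We come to the main result. In \eqref{Lconvex}, the term $\frac12|\dot y-F(y)|^2$
is Ma\~n\'e's device \cite{Mane} for embedding a flow in a convex variational
problem. The coupling $5\zeta+\dot\zeta$ is chosen so that the one neutral direction
of $\Gamma$ becomes a constant parameter.

\begin{theorem}[Conservation laws of strictly convex problems]
\label{thm:main}
Let $L_\nu$ be the Lagrangian \eqref{Lconvex}, with $F=F_\nu$ and $g$ given by
Theorem~\ref{thm:pde} for $\mu=2$. It is a polynomial in $(\nu,x,\dot x,z)$ with
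rational coefficients. Its Hessian in the velocities is positive definite with
determinant $1$, and the origin is a rest point. The following are equivalent:
\begin{enumerate}
\item[(i)] $\nu\notin S$;
\item[(ii)] $L_\nu$ has a second conservation law;
\item[(iii)] $L_\nu$ has an infinitesimal symmetry near the origin whose quantity
\eqref{charge} is a second conservation law.
\end{enumerate}
\end{theorem}

\begin{proof}
The part of $L_\nu$ of degree two in the velocities is
$\frac12(\dot\zeta^2+|\dot y|^2+(\dot\omega-g\dot\zeta)^2)$, which gives the claim
on the Hessian. Statements (ii) and (iii) are equivalent by
Theorem~\ref{thm:noether}. The momenta are
\[
p=\dot y-F(y),\qquad p_\omega=\dot\omega+2\omega-(5\zeta+\dot\zeta)g,\qquad
p_\zeta=\dot\zeta-gp_\omega .
\]
Put $\varepsilon=5\zeta+p_\zeta$, so that $5\zeta+\dot\zeta=\varepsilon+gp_\omega$.
The functions $(\varepsilon,y,\omega,p_\zeta,p,p_\omega,z)$ form a coordinate
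system. In these coordinates, $\Gamma$ is
\begin{equation}
\label{system}
\begin{aligned}
\dot\varepsilon&=0, & \dot p_\zeta&=-5p_\zeta-5gp_\omega,\\
\dot y&=F(y)+p, &
\dot p&=-F'(y)^{\top}p-5p-(\varepsilon+gp_\omega)\,p_\omega\nabla g,\\
\dot\omega&=-2\omega+p_\omega+(\varepsilon+gp_\omega)g,\quad &
\dot p_\omega&=-3p_\omega,
\end{aligned}
\end{equation}
together with
\[
\dot z=\tfrac12\bigl((p_\zeta+gp_\omega)^2+|p|^2+p_\omega^2\bigr)-5z .
\]
It vanishes at the origin, and $dE(0)=5\,dz$.

Assume (i). The equations for $(y,p,p_\omega)$ form a closed system with parameter
$\varepsilon$. It has the form required in Lemma~\ref{lem:ext}, the eigenvalues of
$C_2(\varepsilon,0,0)$ being $-5-\lambda_j$ and $-3$. We obtain a smooth function
$\tilde f(\varepsilon,y,p,p_\omega)$ with $\Gamma\tilde f=g-2\tilde f$. Put
$Q=p_\zeta+5p_\omega\tilde f$. Then
\[
\Gamma Q=-5p_\zeta-5gp_\omega-15p_\omega\tilde f+5p_\omega(g-2\tilde f)=-5Q .
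\]
As $\partial Q/\partial p_\zeta=1$, this is a second conservation law.

Assume (ii), and let $Q$ be a second conservation law. The eigenvalues of $\Gamma$
are $\lambda_j$, $-5-\lambda_j$, $0$, $-2$, $-3$ and $-5$. The last has multiplicity
two, with eigencovectors $dp_\zeta$ and $dz$. Since $\Gamma Q=-5Q$, the covector
$dQ(0)$ is a combination of these two. It is not a multiple of $dz$, so its
coefficient of $dp_\zeta$ is nonzero.

Restrict to the invariant hyperplane $\varepsilon=0$ and pass to Taylor series. Let
$\mathfrak{a}$ be the ideal generated by $p_\zeta$, $p$, $p_\omega$ and $z$. It is
preserved by $\Gamma$, and modulo $\mathfrak{a}$ the field $\Gamma$ acts as
$F_*=F-2\omega\,\partial_\omega$. Write
\[
Q\equiv Q_0+Q_1p_\zeta+Q_2p_\omega+Q_3\cdot p+Q_4z\pmod{\mathfrak{a}^2},
\]
where the $Q_i$ are series in $(y,\omega)$ and $Q_1(0)\neq0$.

Modulo $\mathfrak{a}$, the equation $\Gamma Q=-5Q$ gives $F_*Q_0=-5Q_0$. Every sum
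of eigenvalues of $F_*$ has an even integer as its rational part, so none equals
$-5$. Looking at the term of lowest degree, we conclude that $Q_0=0$. Now compare
the coefficients of $p_\zeta$ and of $p_\omega$ modulo $\mathfrak{a}^2$. By
\eqref{system} with $\varepsilon=0$,
\[
F_*Q_1=0,\qquad F_*Q_2+2Q_2=5gQ_1 .
\]
Hence the series $f=Q_2/(5Q_1)$, restricted to $\omega=0$, solves
\eqref{homological}. By Theorem~\ref{thm:pde}, $\nu\notin S$. \qed
\end{proof}

\begin{corollary}[Undecidability]
\label{cor}
For a suitable fixed dimension and bound on the degree, consider the Lagrangians
\eqref{Lconvex} with rational coefficients and $F(0)=0$.
\begin{enumerate}
\item[(i)] The set of those that have a second conservation law is not recursively
enumerable. In particular, it is not decidable.
\item[(ii)] There is no computable order $N(L)$ such that a second conservation law
exists whenever $\Gamma Q=L_zQ$ can be solved through order $N(L)$ at the origin
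with $dQ(0)$ and $dE(0)$ independent.
\end{enumerate}
Statement (i) also holds for the Lagrangians \eqref{Lsplit}, whether or not the law
is required to come from an exact local invariance \eqref{inv}.
\end{corollary}

\begin{proof}
Choose $S$ recursively enumerable but not recursive. Its complement is not
recursively enumerable, so Theorems~\ref{thm:main} and~\ref{thm:exact} give (i) for
both families. Solvability through a given order, with independent differentials,
is decided by linear algebra over $\mathbb{Q}$. A computable $N(L)$ would therefore
contradict (i). \qed
\end{proof}


\section{Conclusion}
\label{sec:conc}

Noether's theorem, in the form given in \cite{SMT}, converts a velocity-dependent
symmetry into a conservation law. We have shown that no algorithm can say whether
there is such a symmetry giving a smooth, time-independent law independent of the
energy at a rest point. The closest earlier undecidability results known to us are
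the following three.

(i) Da Costa and Doria \cite{dCD} proved that integrability of Hamiltonian systems
is undecidable for Hamiltonians built from transcendental expressions. Their
argument rests on Richardson's theorem \cite{Richardson}, in whose setting one
cannot even decide whether an expression is identically zero. Our Lagrangians are
polynomials over $\mathbb{Q}$, so the difficulty lies in the dynamics and not in
recognizing the data.

(ii) Denef and Lipshitz \cite{DL} proved that formal solvability of linear partial
differential equations with polynomial coefficients is undecidable. The idea of
reading a Diophantine equation from the exponents of a power series is taken from
them. Their operators are polynomials in the Euler operators $y_i\partial_{y_i}$,
which in order one yield only linear Diophantine equations. Theorem~\ref{thm:pde}
lowers the order to one while keeping a single equation and a single unknown. This
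is what allows the application to ordinary differential equations.

(iii) Korda \cite{Korda} proved that Lyapunov stability of polynomial vector fields
is undecidable. That is a different local question: stability of our fields $F_\nu$
is settled by their linear parts, which are hyperbolic.

Our results concern $C^\infty$ laws as in Definition~\ref{def:second}. They do not
settle the corresponding questions for analytic or polynomial laws, for a fixed
finite order of differentiability, or for laws that are independent of the energy
only away from the rest point. The dimension produced by the proof is large, and we
do not know the least one for which Corollary~\ref{cor} holds.


\end{document}
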